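# Assortment Optimization under the Markov Chain Choice Model with Covering and Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization under the Markov chain choice model when the seller faces both lower and upper bounds on the number of products offered from overlapping categories. If the seller must commit to one assortment, we show that the problem is NP-hard to approximate within a factor of $2^{-n^{1-\epsilon}}$, where $n$ is the number of products. This holds even when the only constraint is to offer at least a given number of products. If the seller may randomize, we give a polynomial-time algorithm that satisfies an arbitrary system of linear constraints on the offer probabilities exactly and earns a $(1-1/e-\epsilon)/(1+\rho)$ fraction of the optimal revenue. Here, $\rho<1$ is the largest probability that the chain returns to a product. The guarantee is at least $0.316-\epsilon$ for every Markov chain and equals $1-1/e-\epsilon$ for acyclic chains, regardless of the revenues and the number of constraints. The result extends to any number of customer segments, and it yields an online policy for cumulative constraints.

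**Key words:** approximation algorithms, Markov chain choice model, assortment optimization, covering constraints, packing constraints

## 1. Introduction

In assortment optimization, a seller decides which products to display, knowing that customers substitute among them. The Markov chain choice model of Blanchet et al. (2016) describes substitution as a random walk, in which a customer moves from product to product until she finds one that is offered or leaves. The model contains the multinomial logit (MNL) model, and its unconstrained assortment problem is solvable in polynomial time.

In practice, the seller is constrained from two sides. Supplier agreements, content quotas and diversity targets create *covering constraints*, which demand a minimum presence for a category. Display budgets and exposure caps create *packing constraints*, which limit that presence.

El Housni, Feng and Topaloglu (2024) introduced general covering constraints under the MNL model. They showed that the deterministic problem has a logarithmic approximation threshold and that the randomized problem is a linear program. They closed with three directions: other choice models, including the Markov chain model; covering and packing constraints together; and cumulative constraints with online arrivals. This paper addresses the three together.

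The difficulty is that the two kinds of constraints call for opposite kinds of correlation. Cheap products that must often be displayed should be withheld at the same time, because any one of them can intercept the customer. Expensive products that can rarely be displayed should be offered at different times, because they compete for the same customer. The expensive products must also appear when the cheap ones are absent. Moreover, whether a product is cheap or expensive in this sense depends on what is offered further along the chain.

### 1.1. Main Contributions

**Deterministic Problem.** In Section 2, we show that under the single constraint $|S|\ge \ell$, it is NP-hard to approximate the optimal revenue within a factor of $2^{-n^{1-\epsilon}}$, even for acyclic chains (Theorem 1). The logarithmic guarantee for the MNL model therefore has no counterpart here. By contrast, the reverse constraint $|S|\le \ell$ admits a $(1/2-\epsilon)$-approximation (Désir et al. 2020).

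**Randomized Problem.** Our main result, in Section 3, is that randomization removes this barrier for every system of linear constraints. Given any polytope of admissible offer probabilities, we compute a feasible distribution over assortments that earns at least a
$$\frac{1-1/e-\epsilon}{1+\rho}$$
fraction of the optimal revenue (Theorem 2), where $\rho$ is the largest return probability of the chain. To our knowledge, no constant-factor guarantee was known for this problem. When $\rho<1-2/e\approx0.264$ and $\epsilon$ is small, the ratio exceeds the $1/2$ known for one deterministic cardinality constraint, although the two problems have different benchmarks.

The proof has three parts.

- A water-filling procedure turns any vector of offer probabilities into a distribution over assortments with exactly those probabilities. It does not use the customer's arrival probabilities.
- A martingale built from the run of this procedure gives an affine upper bound on the revenue of every assortment.
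- These bounds serve as cutting planes in a search over the polytope.

**Multi-Segment and Online Problems.** In Section 4, we obtain the same ratio for any number of customer segments (Theorem 11). When $T$ customers arrive online and the constraints are cumulative, the ratio holds up to an additive term of order $\sqrt T$ (Corollary 12).

Table 1 summarizes the results. We rule out an approximation scheme for the randomized problem (Proposition 10), but we do not claim that our constant is optimal.

| Model and constraints | Deterministic | Randomized |
|---|---|---|
| MNL, $K$ covering constraints (El Housni et al. 2024) | $1/(\log K+2)$ | Polynomial time |
| Markov chain, one cardinality or knapsack constraint (Désir et al. 2020, Udwani 2021) | $1/2-\epsilon$ | Not considered |
| Markov chain, covering and packing constraints (this paper) | NP-hard within $2^{-n^{1-\epsilon}}$ | $(1-1/e-\epsilon)/(1+\rho)$ |

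*Table 1: Earlier results and ours.*

### 1.2. Related Literature

We build on three lines of work.

**Assortment Optimization under the Markov Chain Model:** Blanchet et al. (2016) and Feldman and Topaloglu (2017) solve the unconstrained problem. Désir et al. (2020) give ratios of $1/2-\epsilon$ for a cardinality constraint and $1/3-\epsilon$ for a knapsack constraint. They also show that the cardinality-constrained problem is APX-hard and that totally unimodular constraints make the problem hard to approximate. Udwani (2021) obtains $1/2-\epsilon$ for a knapsack constraint and $1/4$ for a matroid constraint. All of these algorithms concern downward-closed constraints, under which a harmful product can simply be dropped.

**Covering, Visibility and Fairness Constraints:** The closest paper is El Housni et al. (2024), whose randomized and multi-segment formulations we generalize. Barré et al. (2023) and Lu et al. (2023) study product-level visibility requirements under the MNL model and show that nested assortments are optimal. We borrow the notion of an optimal expansion from Barré et al. Chen et al. (2022) give an approximation scheme for pairwise fairness constraints under the MNL model. Tang and Yuan (2023) obtain $1-1/e$ for a monotone submodular objective under group constraints in expectation. Markov chain revenue is monotone and submodular when all revenues are equal, but in general it is neither.

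**Techniques:** Discounting a resource as its budget is spent comes from online matching and inventory balancing (Kalyanasundaram and Pruhs 2000, Mehta et al. 2007, Golrezaei et al. 2014), as does the constant $1-(1+1/L)^{-L}$. Keeping a separate account for each price band resembles the analysis of free disposal by Devanur et al. (2016). Our upper bound is a form of martingale duality for optimal stopping (Rogers 2002, Haugh and Kogan 2004). Our rounding lemma is in the spirit of capacity bounds on hitting probabilities (Benjamini et al. 1995). The final search is a round-or-cut argument (Carr et al. 2000).

## 2. Deterministic Single-Segment Assortment Optimization

In this section, we define the model and show that the deterministic problem admits no useful approximation.

The products are $\mathcal N=\{1,\dots,n\}$, and product $i$ has revenue $r_i\ge0$. State $0$ stands for leaving without a purchase, and $r_0=0$. A customer follows a Markov chain $X_0,X_1,\dots$ on $\mathcal N\cup\{0\}$ with initial distribution $\lambda$ and transition matrix $P$. State $0$ is absorbing and reachable from every product, so the absorption time $\zeta$ has finite mean. All data are rational.

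We write $\mathbb E_x$ and $\mathbb P_x$ when the chain starts at $x$, and omit the subscript when it starts from $\lambda$. We also write $Pg(i)=\sum_jP_{ij}g(j)$ and $y^+=\max\{y,0\}$. Define
$$H_i=\inf\{t\ge0:X_t=i\},\qquad \tau_S=\min\{t\ge0:X_t\in S\cup\{0\}\}.$$
A customer who is offered $S$ chooses $X_{\tau_S}$, so the expected revenue is
$$R(S)=\mathbb E\big[r_{X_{\tau_S}}\big].$$
The *return probability* of the chain is
$$\rho=\max_{i\in\mathcal N}\ \mathbb P_i(X_t=i\text{ for some }t\ge1).$$
We always have $\rho<1$, and $\rho=0$ when the chain is acyclic.

Given categories $C_1,\dots,C_K\subseteq\mathcal N$ with bounds $\ell_k\le\bar\ell_k$, the deterministic problem is
$$\max_{S\subseteq\mathcal N}\ R(S)\quad\text{s.t.}\quad \ell_k\le|S\cap C_k|\le\bar\ell_k\quad\forall k\in\{1,\dots,K\}.\tag{DMC}$$

### 2.1. Complexity of DMC

With general categories, even finding a feasible assortment is NP-hard. The next theorem shows that the problem remains intractable when feasibility is trivial.

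**Theorem 1.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate (DMC) within a factor of $2^{-n^{1-\epsilon}}$. This holds even if the chain is acyclic, all revenues are $0$ or $1$, and the only constraint is $|S|\ge\ell$.*

The proof, given in Appendix A, places many copies of a biclique instance in series.

## 3. Randomized Single-Segment Assortment Optimization

The seller now chooses a distribution $q$ over assortments. Its revenue is $R(q)=\sum_Sq(S)R(S)$, and its *offer vector* is $\sum_Sq(S)\mathbf 1_S\in[0,1]^n$. Let $Q\subseteq[0,1]^n$ be a nonempty polytope, given by a list of linear inequalities. The randomized problem is
$$\mathrm{OPT}=\max_q\ R(q)\quad\text{s.t.}\quad\sum_{S\subseteq\mathcal N}q(S)\mathbf 1_S\in Q.\tag{RMC}$$
Covering and packing constraints in expectation correspond to
$$Q=\Big\{p\in[0,1]^n:\ \ell_k\le\sum_{i\in C_k}p_i\le\bar\ell_k\ \ \forall k\Big\}.$$
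Budgets, exact exposure targets and parity requirements between suppliers are also allowed. Our main result is the following.

**Theorem 2.** *For every $\epsilon\in(0,1)$, a deterministic algorithm, running in time polynomial in the input size and $1/\epsilon$, returns a feasible solution $q$ of (RMC) with*
$$R(q)\ge\frac{1-1/e-\epsilon}{1+\rho}\cdot\mathrm{OPT}.$$
*The solution is an explicit mixture of $O(n/\epsilon)$ distributions, each of which offers the products independently.*

The problem is already difficult when $Q$ is a single point. In particular, the two standard ways of realizing an offer vector both fail.

**Example 3.** The customer walks along a line of $2h$ products, where $h\ge2$. The first $h$ have revenue $0$ and offer probability $1/2$. The last $h$ have revenue $1$ and offer probability $1/(2h)$. The seller earns $1/2$ by offering the first $h$ products half of the time, and one uniformly chosen product among the last $h$ otherwise. Offering the products independently earns at most $2^{-h}$. Nested assortments earn $0$. $\square$

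We treat a prescribed offer vector in Sections 3.1–3.3, and optimize over $Q$ in Section 3.4.

### 3.1. Approximation Algorithm for a Prescribed Offer Vector

Fix $p\in[0,1]^n$ and an integer $L\ge1$, and let
$$\alpha=1-(1+1/L)^{-L}.$$
Our distribution draws a *level* $v$ uniformly from $[0,1)$ and then offers each product $i$ independently with a probability $z_i(v)$. We compute these probabilities by sweeping $v$ from $0$ to $1$, using two ingredients.

**Optimal expansions under shadow prices.** Consider a set $F\subseteq\mathcal N$ of *forced* products and *shadow prices* $\psi_i\in[0,r_i]$, with $\psi_0=0$. Let
$$g(x)=\max_{S\supseteq F}\ \mathbb E_x\big[\psi_{X_{\tau_S}}\big].\tag{1}$$
This is the value of an optimal stopping problem. It satisfies $g(0)=0$, $g(i)=\psi_i$ for $i\in F$, and
$$g(i)=\max\{\psi_i,Pg(i)\}\quad\text{for }i\in\mathcal N\setminus F.$$
It can be computed by linear programming, since it is the unconstrained problem of Feldman and Topaloglu (2017) once the transitions out of $F$ are redirected to $0$.

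For $i\in\mathcal N\setminus F$, let $m_i$ be the expected number of visits to $i$ before $\tau_F$ when the chain starts at $i$. Define the *contribution* of product $i$ as
$$a_i=m_i\big(g(i)-Pg(i)\big)\ge0,$$
and set $a_i=0$ for $i\in F$. We call product $i$ *active* if $a_i>0$. An active product has $g(i)=\psi_i$.

Telescoping along the chain gives $g(x)=\mathbb E_x\big[\sum_{t<\tau_F}(g-Pg)(X_t)+\psi_{X_{\tau_F}}\big]$. The expected number of visits to $i$ before $\tau_F$ is $\mathbb P_x(H_i<\tau_F)\,m_i$. Hence
$$g(x)=\mathbb E_x\Big[\sum_{i:\,H_i<\tau_F}a_i+\psi_{X_{\tau_F}}\Big].\tag{2}$$
In (2), each product contributes once, however often it is visited. Taking $x=i$ shows that $a_i\le g(i)$.

**Price bands.** For $k=0,\dots,L$, let $b_{ik}=r_i\big(1-(1+1/L)^{-k}\big)$. The *bands* of product $i$ are the intervals $I_{ik}=(b_{i,k-1},b_{ik}]$ for $k=1,\dots,L$. They partition $(0,\alpha r_i]$, and their lengths satisfy
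$$|I_{ik}|=(r_i-b_{ik})/L.\tag{3}$$
Each band has a *content*, which starts at zero. The band is *full* when its content equals $p_i|I_{ik}|$. In particular, if $p_ir_i=0$, then all bands of product $i$ are full from the start.

---

**Algorithm 1: Water-filling for a prescribed offer vector**

Set $v=0$ and $F=\varnothing$. While $v<1$, carry out the following *phase*.

1. Add to $F$ every product $i$ with $1-p_i=v$ that has not been active in any earlier phase.
2. Let $\psi_i$ be the upper end of the highest band of $i$ that is not full. Let $\psi_i=0$ if there is no such band.
3. Compute $g$ and $a$ for $(F,\psi)$. Let $W_i=[g(i)-a_i,\ g(i)]$ and $a_{ik}=|W_i\cap I_{ik}|$.
4. Increase $v$, while the content of each band $I_{ik}$ grows at rate $a_{ik}$. Stop when another band becomes full or $v$ reaches the next point of $\{1-p_1,\dots,1-p_n,1\}$.

Write $F_v$, $g_v$, $a_i(v)$, $a_{ik}(v)$ and $W_i(v)$ for the values in force at level $v$. Set
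$$\pi_i(v)=\frac{a_i(v)}{r_i-g_v(i)+a_i(v)}$$
if $i$ is active at level $v$, and $\pi_i(v)=0$ otherwise. Return
$$z_i(v)=\pi_i(v)+\kappa_i\big(1-\pi_i(v)\big)\mathbf 1[v\ge1-p_i],$$
where $\kappa_i\in[0,1]$ is chosen so that $\int_0^1z_i(v)\,dv=p_i$.

---

Lemma 5 below shows that $\kappa_i$ exists. We denote the resulting distribution over assortments by $q_p$.

The intuition is as follows. At low levels, few products are forced and the shadow prices are high. A product that is useful at these levels spends its offer probability there, and its shadow price falls as it does so. A product that has been of no use by level $1-p_i$ is offered at all remaining levels. The harmful products are thus offered together, at the levels that are least valuable anyway.

Let $0=v_0<v_1<\dots<v_J=1$ be the breakpoints, so that phase $j$ is the interval $[v_{j-1},v_j)$. We write $F^j$, $\psi^j$ and $g^j$ for the values in phase $j$. The forced set grows and the shadow prices fall from phase to phase, so (1) gives
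$$g^1\ge g^2\ge\dots\ge g^J.\tag{4}$$

**Theorem 4.** *Algorithm 1 runs in time polynomial in the input size and $L$, and $q_p$ has offer vector $p$. In polynomial time, one can also compute an affine function $U_p:\mathbb R^n\to\mathbb R$ such that:*

*(a) $U_p(\mathbf 1_S)\ge\alpha R(S)$ for every $S\subseteq\mathcal N$;*

*(b) $U_p(p)\le(1+\rho)R(q_p)$;*

*(c) the encoding length of $U_p$ is bounded by a polynomial in $L$ and the size of $(\lambda,P,r)$, independently of $p$.*

Averaging (a) shows that every distribution $q$ with offer vector $p$ satisfies $\alpha R(q)\le U_p(p)$. By (b), $q_p$ is then an $\alpha/(1+\rho)$-approximation among these distributions. Algorithm 1 does not use $\lambda$, so the same $q_p$ has this guarantee for all arrival probabilities simultaneously.

### 3.2. Lower Bound on the Revenue

We first verify that the algorithm meets the offer probabilities.

**Lemma 5.** *The content of $I_{ik}$ never exceeds $p_i|I_{ik}|$, and $\int_0^1\pi_i(v)\,dv\le p_i$. Consequently, $\kappa_i$ exists and $q_p$ has offer vector $p$.*

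*Proof.* The bands of product $i$ fill only while $i$ is active. The upper end of $W_i$ is then $\psi_i$, so the bands above $\psi_i$ receive nothing. Among the other bands, the relative rate $a_{ik}/|I_{ik}|$ is nondecreasing in $k$. By induction over the phases, the ratio of content to length is nondecreasing in $k$. Hence no band below $\psi_i$ is full at the start of a phase. A phase ends as soon as one of them becomes full, which proves the first claim.

If $i$ is active, then $W_i\subseteq[0,\alpha r_i]$, so $a_i=\sum_ka_{ik}$. Whenever $a_{ik}>0$, we have $g(i)-a_i\le b_{ik}$. By (3),
$$\pi_i(v)=\sum_{k=1}^L\frac{a_{ik}(v)}{r_i-g_v(i)+a_i(v)}\le\sum_{k=1}^L\frac{a_{ik}(v)}{r_i-b_{ik}}=\frac1L\sum_{k=1}^L\frac{a_{ik}(v)}{|I_{ik}|}.$$
Integrating and using the first claim gives $\int_0^1\pi_i\le p_i$. Thus $\int_0^1z_i\le p_i$ when $\kappa_i=0$. When $\kappa_i=1$, we have $z_i=1$ on $[1-p_i,1)$, so $\int_0^1z_i\ge p_i$. A suitable $\kappa_i$ therefore exists. $\square$

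The next lemma shows that independent sampling at the true revenues recovers the full value of the optimal expansion at the shadow prices.

**Lemma 6.** *We have $R(q_p)\ge\int_0^1\mathbb E[g_v(X_0)]\,dv$.*

*Proof.* Fix a level $v$ and drop it from the notation. A product in $F$ is never active, so it has $\kappa_i=1$ and $z_i=1$. We claim that every product $i\notin F$ satisfies
$$z_i\big(r_i-g(i)+a_i\big)\ge a_i.\tag{5}$$
If $z_i=\pi_i$, then (5) holds with equality. Otherwise $z_i>\pi_i$ and $v\ge1-p_i$. Since $i$ is not forced, it was active in an earlier phase, and (4) gives $g(i)\le r_i$. The factor multiplying $z_i$ is then nonnegative, so (5) holds again.

Let $S$ contain each product $i$ with probability $z_i$, independently of the other products and of the chain. Define
$$Z=\sum_{i\in S:\,H_i<\tau_F}\frac{a_i}{z_i}+\psi_{X_{\tau_F}}.$$
By (5), $z_i=0$ implies $a_i=0$. Therefore (2) gives $\mathbb E[Z]=\mathbb E[g(X_0)]$.

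Now condition on $\tau_S$ and on the path $X_0,\dots,X_{\tau_S}$. Since $F\subseteq S$, we have $\tau_S\le\tau_F$. If $X_{\tau_S}\in F\cup\{0\}$, then $Z=\psi_{X_{\tau_S}}\le r_{X_{\tau_S}}$.

Suppose instead that $X_{\tau_S}=i\in\mathcal N\setminus F$. Under the conditioning, the products visited before $i$ are absent from $S$. The unvisited products keep their original distribution, and the rest of the path is an independent copy of the chain started at $i$. By (2) and (5), the conditional expectation of $Z$ is at most
$$\frac{a_i}{z_i}+\mathbb E_i\Big[\sum_{i'\ne i:\,H_{i'}<\tau_F}a_{i'}+\psi_{X_{\tau_F}}\Big]=\frac{a_i}{z_i}+g(i)-a_i\le r_i.$$
In both cases, the conditional expectation of $Z$ is at most $r_{X_{\tau_S}}$. The expected revenue at level $v$ is therefore at least $\mathbb E[g_v(X_0)]$. Integrating over $v$ completes the proof. $\square$

### 3.3. An Affine Upper Bound

To construct $U_p$, we need two estimates. The first is the only place where $\rho$ enters the analysis.

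**Lemma 7.** *Fix $(F,\psi)$. Let $\sigma\le\tau_F$ be a stopping time of a filtration with respect to which $X$ is a Markov chain with matrix $P$. Then*
$$\mathbb E\Big[g(X_\sigma)+\sum_{i:\,H_i<\sigma}a_i\Big]\le(1+\rho)\,\mathbb E[g(X_0)].$$

*Proof.* Apply (2) to the chain restarted at time $\sigma$. The left-hand side then counts $a_i$ once if $i$ is visited in $[0,\sigma)$, and once if it is visited in $[\sigma,\tau_F)$. It therefore equals
$$\mathbb E[g(X_0)]+\sum_ia_i\,\mathbb P\big(i\text{ is visited in both }[0,\sigma)\text{ and }[\sigma,\tau_F)\big).$$
The last event requires $H_i<\tau_F$ and a later return to $i$, so its probability is at most $\rho\,\mathbb P(H_i<\tau_F)$. By (2), the sum is at most $\rho\,\mathbb E[g(X_0)]$. $\square$

The second estimate says that a product can have a low value only after it has made a large contribution at lower levels.

**Lemma 8.** *Let $i\in\mathcal N$, let $u\in[v_{j-1},v_j]$, and let $\theta=g^j(i)$. Then*
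$$p_i(\alpha r_i-\theta)^+\le\int_0^u\min\{a_i(v),\ g_v(i)-\theta\}\,dv.$$

*Proof.* By (4), $g_v(i)\ge\theta$ for $v<u$, so the integrand equals $|W_i(v)\cap(\theta,\infty)|$. Let $I'_k=I_{ik}\cap(\theta,\infty)$. These sets are disjoint, and their lengths sum to $(\alpha r_i-\theta)^+$.

Fix $k$ with $|I'_k|>0$. Then $b_{ik}>\theta\ge\psi^j_i$, so the band $I_{ik}$ is full at level $v_{j-1}$. Hence $\int_0^ua_{ik}(v)\,dv=p_i|I_{ik}|$.

Whenever $W_i(v)$ has positive length, its upper end is the upper end of a band. It therefore meets $I_{ik}$ either in a set of length zero or in an interval that ends at $b_{ik}$. The interval $I'_k$ also ends at $b_{ik}$, so
$$|W_i(v)\cap I'_k|=\min\{a_{ik}(v),|I'_k|\}\ge a_{ik}(v)\,\frac{|I'_k|}{|I_{ik}|}.$$
The right-hand side integrates to $p_i|I'_k|$ over $[0,u]$. Summing over $k$ proves the lemma. $\square$

We next attach a random phase $j_t$ to the customer's path. The phase decreases along the path, and it is chosen so that
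$$\theta_t=g^{j_t}(X_t)$$
can drift upward only at forced products.

For a product $i$ and a phase $j$, let $c(i,j)$ be the number of phases $j'\le j$ such that
$$i\notin F^{j'}\quad\text{and}\quad Pg^{j'}(i)\ge g^j(i).$$
Since the forced set grows and (4) holds, these phases are exactly $1,\dots,c(i,j)$.

Start with $j_0=J$. Given $(X_t,j_t)=(i,j)$ with $i\ne0$, let $c=c(i,j)$. Choose $j_{t+1}$ as follows, conditionally independently of $X_{t+1}$.

- **Case 1: $c=j$.** Set $j_{t+1}=j$.
- **Case 2: $c=0$.** Set $j_{t+1}=1$.
- **Case 3: $0<c<j$ and $i\in F^{c+1}$.** Set $j_{t+1}=c$.
- **Case 4: $0<c<j$ and $i\notin F^{c+1}$.** Here $Pg^c(i)\ge g^j(i)>Pg^{c+1}(i)$. Choose $j_{t+1}\in\{c,c+1\}$ at random so that $Pg^{j_{t+1}}(i)$ has mean $g^j(i)$.

The pair $(X_t,j_t)$ is a Markov chain. For $t<\zeta$, define the drift
$$d_t=\mathbb E[\theta_{t+1}\mid X_t,j_t]-\theta_t.$$
We also track a level $u_t$, defined by $u_0=1$,
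$$u_{t+1}=\min\{u_t,\ v_{c(X_t,j_t)}\}\quad\text{for }t<\zeta,$$
and $u_{\zeta+1}=0$. Note that $u_{t+1}$ is determined at time $t$.

**Lemma 9.** *For every $t<\zeta$:*

*(i) $u_t\in[v_{j_t-1},v_{j_t}]$;*

*(ii) $u_{t+1}d_t=(1-p_{X_t})\,d_t^+$;*

*(iii) if $X_t\in F_v$, then $u_{t+1}\le v$.*

*Proof.* Write $(X_t,j_t)=(i,j)$ and $c=c(i,j)$.

We prove (i) by induction, starting from $u_0=v_J$. In Case 1, the phase and the level are unchanged. In the other cases, $v_c\le v_{j-1}\le u_t$, so $u_{t+1}=v_c$. This is an endpoint of phase $j_{t+1}$.

For (ii), we check each case.

- In Case 1, $i\notin F^j$ and $Pg^j(i)\ge g^j(i)$. The reverse inequality holds for every product that is not forced, so $d_t=0$.
- In Case 2, $u_{t+1}=0$. Either $i\in F^1$, which means $p_i=1$, or $Pg^1(i)<g^j(i)$, which means $d_t<0$. Both sides vanish.
- In Case 3, product $i$ became forced at level $v_c$, so $u_{t+1}=v_c=1-p_i$. Moreover, $d_t=Pg^c(i)-g^j(i)\ge0$.
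- In Case 4, $d_t=0$ by construction.

For (iii), let $j'$ be the phase that contains $v$. Since $i\in F^{j'}$, we have $c<j'$. Thus $u_{t+1}\le v_c\le v_{j'-1}\le v$. $\square$

With these lemmas, we can prove Theorem 4.

*Proof of Theorem 4.* The claim about the offer vector is Lemma 5. Define
$$A_i=\mathbb E\big[(\alpha r_i-\theta_{H_i})^+\,\mathbf 1[H_i<\infty]\big],\qquad B_i=\mathbb E\Big[\sum_{t<\zeta}d_t^+\,\mathbf 1[X_t=i]\Big],$$
and
$$U_p(x)=\mathbb E[\theta_0]+\sum_{i\in\mathcal N}A_ix_i+\sum_{i\in\mathcal N}B_i(1-x_i).$$
All sums below are integrable, because $\theta_t$ is bounded and $\mathbb E[\zeta]<\infty$.

**Step 1. Proof of (a).** Fix $S$ and let $\tau=\tau_S$. Before time $\tau$, the chain visits only products outside $S$. Hence
$$\mathbb E[\theta_\tau]=\mathbb E[\theta_0]+\mathbb E\Big[\sum_{t<\tau}d_t\Big]\le\mathbb E[\theta_0]+\sum_{i\notin S}B_i.$$
If $X_\tau=i\in S$, then $\tau=H_i$. If $X_\tau=0$, then $r_{X_\tau}=\theta_\tau=0$. Therefore
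$$\alpha R(S)\le\mathbb E[\theta_\tau]+\mathbb E\big[(\alpha r_{X_\tau}-\theta_\tau)^+\big]\le\mathbb E[\theta_\tau]+\sum_{i\in S}A_i\le U_p(\mathbf 1_S).$$

**Step 2. Proof of (b).** Since $u_0=1$ and $\theta_\zeta=0$, summation by parts gives
$$\sum_{t<\zeta}(u_t-u_{t+1})\theta_t=\theta_0+\sum_{t<\zeta}u_{t+1}(\theta_{t+1}-\theta_t).$$
We take expectations. Because $u_{t+1}$ is determined at time $t$, we may replace $\theta_{t+1}-\theta_t$ by $d_t$. By Lemma 9(ii), the right-hand side then has expectation $\mathbb E[\theta_0]+\sum_i(1-p_i)B_i$. It follows that
$$U_p(p)=\mathbb E\sum_{t<\zeta}\Big((u_t-u_{t+1})\theta_t+\mathbf 1[t=H_{X_t}]\;p_{X_t}(\alpha r_{X_t}-\theta_t)^+\Big).\tag{6}$$

Consider a time $t<\zeta$ with $X_t=i$. By Lemmas 8 and 9(i),
$$p_i(\alpha r_i-\theta_t)^+\le\int_0^{u_{t+1}}a_i(v)\,dv+\int_{u_{t+1}}^{u_t}\big(g_v(i)-\theta_t\big)\,dv,$$
and the last integrand is nonnegative by (4). Whether or not $t=H_i$, term $t$ of (6) is therefore at most
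$$\int_{u_{t+1}}^{u_t}g_v(i)\,dv+\mathbf 1[t=H_i]\int_0^{u_{t+1}}a_i(v)\,dv.\tag{7}$$

For $v\in[0,1)$, let $\sigma_v=\min\{t:u_{t+1}\le v\}$. This is a stopping time of the chain $(X_t,j_t)$. By Lemma 9(iii) and $u_{\zeta+1}=0$, we have $\sigma_v\le\tau_{F_v}$. Moreover, $\sigma_v=t$ exactly when $u_{t+1}\le v<u_t$, and $\sigma_v>t$ exactly when $v<u_{t+1}$. Summing (7) over $t$ and using $g_v(0)=0$, we obtain
$$U_p(p)\le\int_0^1\mathbb E\Big[g_v(X_{\sigma_v})+\sum_{i:\,H_i<\sigma_v}a_i(v)\Big]dv.$$
By Lemma 7, the right-hand side is at most $(1+\rho)\int_0^1\mathbb E[g_v(X_0)]\,dv$. By Lemma 6, this is at most $(1+\rho)R(q_p)$.

**Step 3. Running time and (c).** A phase ends when a band becomes full or when one of $n+1$ fixed levels is reached. Hence $J\le nL+n+1$.

Every shadow price is one of the numbers $b_{ik}$. Each $g^j$, and each number $m_i$, is obtained from a nonsingular linear system formed from $P$ and these prices. Thus $g^j$ and the filling rates have polynomial encoding length, independently of $p$.

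Each breakpoint $v_j$ either is one of the fixed levels or is determined by the equation stating that a certain band is full. In that equation, $v_j$ has a positive coefficient and no later breakpoint appears. The breakpoints therefore solve a nonsingular triangular system of polynomial size. They have polynomial encoding length, and so do the probabilities $z_i(v)$.

Finally, the chain $(X_t,j_t)$ has $nJ$ transient states, and its transition probabilities depend only on $P$ and on the pairs $(F^j,g^j)$. The numbers $A_i$ are computed from hitting distributions of this chain, and the numbers $B_i$ from its expected visit counts. Both require only the solution of linear systems in which neither $p$ nor the breakpoints appear. This proves (c). $\square$

### 3.4. Optimizing the Offer Vector

We use the following form of the ellipsoid method (Grötschel et al. 1988, Theorem 6.4.1). Suppose that a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$ each, and is given by a strong separation oracle. Then an algorithm that is oracle-polynomial in $n$ and $\varphi$ either finds a point of the polyhedron or correctly reports that it is empty.

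*Proof of Theorem 2.* Let $L=\lceil1/\epsilon\rceil$. Since $(1+1/L)^{L+1}\ge e$, we have $\alpha\ge1-1/e-\epsilon/e$.

Let $\mathcal U$ be the family of the functions $U_p$ over all rational $p\in[0,1]^n$. By Theorem 4(c), this family is finite and its members have polynomial encoding length. For a target $\beta>0$, define
$$Q_\beta=\{x\in Q:\ U(x)\ge\beta\ \text{ for all }U\in\mathcal U\}.$$
By Theorem 4(a), the offer vector of an optimal solution belongs to $Q_\beta$ whenever $\beta\le\alpha\,\mathrm{OPT}$.

Run the ellipsoid method on $Q_\beta$, and handle a query point $p$ as follows.

- If $p\notin Q$, return a violated constraint of $Q$.
- If $p\in Q$ and $U_p(p)<\beta$, return the violated constraint $U_p(x)\ge\beta$.
- If $p\in Q$ and $U_p(p)\ge\beta$, stop and declare success.

Until we stop, every answer is a valid separating inequality for $Q_\beta$. Every point of $Q_\beta$ meets the success condition. Thus, in polynomial time, we either succeed or learn that $Q_\beta$ is empty. On success, $q_p$ is feasible for (RMC), and Theorem 4(b) gives $R(q_p)\ge\beta/(1+\rho)$.

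Let $r_{\max}=\max_ir_i$. We try the targets $\beta=r_{\max}(1-\epsilon/2)^k$ for $k=0,1,\dots$ and stop at the first success. The number $\mathrm{OPT}$ is the value of a linear program with polynomially many rows and entries of polynomial encoding length. It is therefore either zero or at least $2^{-M}$, for a known polynomial $M$ in the input size. Polynomially many targets suffice to pass below $\alpha2^{-M}$. If they all fail, then $\mathrm{OPT}=0$, and we return $q_p$ for any $p\in Q$.

If $\mathrm{OPT}>0$, the first successful target satisfies $\beta\ge(1-\epsilon/2)\alpha\,\mathrm{OPT}$. Hence
$$R(q_p)\ge\frac{(1-\epsilon/2)(1-1/e-\epsilon/e)}{1+\rho}\,\mathrm{OPT}\ge\frac{1-1/e-\epsilon}{1+\rho}\,\mathrm{OPT}.$$
The probabilities $z_i(v)$ are constant within each phase, so $q_p$ is a mixture of $J=O(n/\epsilon)$ independent distributions. $\square$

Some constant loss is unavoidable, as the following result shows. Its proof is in Appendix B.

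**Proposition 10.** *There is a constant $\gamma<1$ such that it is NP-hard to approximate the optimal value of (RMC) within a factor of $\gamma$, even with equal revenues and one packing constraint.*

It is also essential that the packing constraints are imposed in expectation. Suppose that we required $|S|\le\ell$ for every offered assortment, together with $\mathbb E|S|\ge\ell$. Then every offered assortment would have exactly $\ell$ products, and the reduction in Appendix A would make the optimal value as hard to approximate as in Theorem 1.

## 4. Multi-Segment Assortment Optimization

We now allow $m$ customer segments. Segment $s$ arrives with probability $w_s>0$ and has its own Markov chain and revenue function $R_s$. We let $\rho$ be the largest return probability over all segments. The seller observes the segment and draws an assortment from a distribution $q_s$. The constraints apply to the population as a whole:
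$$\mathrm{OPT}_m=\max_{q_1,\dots,q_m}\ \sum_{s=1}^mw_sR_s(q_s)\quad\text{s.t.}\quad\sum_{s=1}^mw_s\sum_{S\subseteq\mathcal N}q_s(S)\mathbf 1_S\in Q.\tag{m-RMC}$$

### 4.1. General Number of Customer Segments

The guarantee does not deteriorate with the number of segments.

**Theorem 11.** *For every $\epsilon\in(0,1)$, a feasible solution of (m-RMC) with revenue at least $\frac{1-1/e-\epsilon}{1+\rho}\mathrm{OPT}_m$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Consider the polytope
$$Q'=\Big\{(p^1,\dots,p^m)\in[0,1]^{nm}:\ \sum_sw_sp^s\in Q\Big\}.$$
For $p\in Q'$, apply Theorem 4 to each segment. This gives distributions $q_{p^s}$ and affine functions $U^s_{p^s}$. Define $U_p(x)=\sum_sw_sU^s_{p^s}(x^s)$.

By Theorem 4(a), $U_p$ is at least $\alpha\,\mathrm{OPT}_m$ at the offer vectors of an optimal solution. By Theorem 4(b), $U_p(p)\le(1+\rho)\sum_sw_sR_s(q_{p^s})$. By Theorem 4(c), $U_p$ has polynomial encoding length, independently of $p$. These are the only properties of $U_p$ used in the proof of Theorem 2, so that proof applies with $Q'$ in place of $Q$. $\square$

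### 4.2. Online Arrivals with Cumulative Constraints

Suppose that $T$ customers arrive one at a time. Their segments are independent, with the known distribution $w$. Let $N_i$ be the number of customers to whom product $i$ is offered. The constraints now concern the final vector $N/T$. As a benchmark, let $\mathrm{OFF}$ be the expected revenue of any seller who knows the sequence of segments in advance and ensures that $N/T\in Q$.

**Corollary 12.** *For every $\epsilon\in(0,1)$, there are a vector $\bar p\in Q$ and a polynomial-time online policy that offers each product $i$ exactly $\lceil T\bar p_i\rceil$ times on every sample path. Its expected revenue is at least*
$$\frac{1-1/e-\epsilon}{1+\rho}\,\mathrm{OFF}-n\,r_{\max}\Big(\frac{\sqrt T}{2}+1\Big).$$
*In particular, every covering constraint holds exactly, and every packing constraint holds up to one display per product.*

*Proof.* Let $q_s$ be the distribution of the assortment that the benchmark offers to a uniformly chosen customer, conditional on her segment being $s$. Since $Q$ is convex, $(q_1,\dots,q_m)$ is feasible for (m-RMC). Its revenue is $\mathrm{OFF}/T$, so $\mathrm{OFF}\le T\cdot\mathrm{OPT}_m$.

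Take the solution of Theorem 11, let $\bar p\in Q$ be its overall offer vector, and let $N_i=\lceil T\bar p_i\rceil$. For each customer, draw a proposed assortment from the distribution of her segment. We follow the proposal with two exceptions. Once product $i$ has been offered $N_i$ times, we always withhold it. Once it has been withheld $T-N_i$ times, we always offer it. Product $i$ is then offered exactly $N_i$ times.

The number $M_i$ of proposals that contain $i$ is binomial with parameters $T$ and $\bar p_i$. On any sample path, all corrections to product $i$ go in the same direction, so their number is $|M_i-N_i|$. Its expectation is at most $\sqrt T/2+1$. Each correction loses at most $r_{\max}$ in revenue, and summing over the products gives the bound. $\square$

## 5. Conclusion

Under the Markov chain choice model, randomization decides whether covering constraints are tractable. The deterministic problem is inapproximable with one covering constraint. The randomized problem admits a constant-factor approximation under any combination of covering and packing constraints, and for any number of customer segments.

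Three questions remain open. The first is whether the factor $1+\rho$ can be removed. It enters only through Lemma 7, where a revisited product may be counted twice. The second is the exact approximation threshold, which we do not know even for acyclic chains. The third is whether comparable online guarantees are possible when the segment distribution is unknown and changes over time.

## Appendix A. Proof of Theorem 1

We reduce from the following NP-complete problem (Garey and Johnson 1979, problem GT24).

**Balanced biclique.** Given a bipartite graph and an integer $k\ge1$, decide whether the graph contains a complete bipartite subgraph with $k$ vertices on each side.

By adding isolated vertices, we may assume that each side has $h\ge\max\{k,25\}$ vertices. Let $M=h^{\lceil4/\epsilon\rceil}$, and take $M$ copies of the graph. Each vertex of each copy is a product with revenue $0$. One further product, denoted by $\star$, has revenue $1$. Thus $n=2hM+1$. The customer moves as follows.

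- She starts at a uniformly chosen left vertex of copy $1$.
- From a left vertex, she moves to each of its neighbors in the same copy with probability $1/h$, and leaves with the remaining probability.
- From a right vertex of copy $t<M$, she moves to a uniformly chosen left vertex of copy $t+1$.
- From a right vertex of copy $M$, she moves to $\star$. From $\star$, she leaves.

The chain is acyclic. The only constraint is $|S|\ge n-2kM$.

If $\star\notin S$, then $R(S)=0$. Otherwise, let $D_t$ be the set of vertices of copy $t$ that are not offered, and let $e(D)$ be the number of edges with both ends in $D$. The customer reaches $\star$ only if she crosses every copy through vertices that are not offered. A feasible assortment therefore satisfies
$$R(S)=\prod_{t=1}^M\frac{e(D_t)}{h^2},\qquad\sum_{t=1}^M|D_t|\le2kM.\tag{8}$$

If the biclique exists, we withhold it in every copy. The resulting assortment has exactly $n-2kM$ products and earns $(k/h)^{2M}$.

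Suppose that the biclique does not exist. We claim that every vertex set $D$ satisfies
$$e(D)\le k^2\exp\Big(\frac{|D|}{k}-2-\frac1{8k^2}\Big).\tag{9}$$
If $|D|=2k$, then $e(D)\le k^2-1\le k^2\exp(-1/k^2)$, which gives (9). Otherwise, write $|D|=2k(1+x)$, where $x\ge-1$ and $|x|\ge1/(2k)$. With $f(x)=(1+x)\exp(-x)$, we have
$$e(D)\le|D|^2/4=k^2\exp(2x)f(x)^2.$$
The function $f$ is nonnegative, increases on $[-1,0]$, and decreases on $[0,\infty)$. It also satisfies $f(x)\le\exp(-x^2/4)$ for $|x|\le1/2$. Evaluating at $x=\pm1/(2k)$ gives $f(x)^2\le\exp(-1/(8k^2))$ whenever $|x|\ge1/(2k)$, which proves (9).

By (8) and (9), every feasible assortment then earns at most
$$(k/h)^{2M}\exp\big(-M/(8k^2)\big).$$
Finally, $M\le n\le3hM$, $M^\epsilon\ge h^4$ and $h\ge25$ imply
$$n^{1-\epsilon}\le\frac{3M}{h^3}<\frac{M}{8h^2}\le\frac{M}{8k^2}.$$
Hence $\exp(-M/(8k^2))<2^{-n^{1-\epsilon}}$, so a $2^{-n^{1-\epsilon}}$-approximation distinguishes the two cases. The construction has polynomial size for fixed $\epsilon$. $\square$

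## Appendix B. Proof of Proposition 10

**Maximum cut.** Given a graph, find the largest fraction $c^*$ of its edges that cross a bipartition. We always have $c^*\ge1/2$. It is NP-hard to approximate $c^*$ within any constant factor greater than $16/17$ (Håstad 2001).

Consider a graph with edge set $E$ and no isolated vertices, and let $\eta=10^{-3}$. The products are the vertices, and all revenues equal $1$. The customer starts at vertex $i$ with probability $\lambda_i=\deg(i)/(2|E|)$. At each step, she moves to a uniformly chosen neighbor with probability $\eta$, and leaves otherwise. The only constraint is $\sum_i\lambda_ip_i\le1/2$.

Let $c(S)$ be the fraction of edges with exactly one end in $S$. A purchase occurs at time $0$ with probability $\sum_{i\in S}\lambda_i$, at time $1$ with probability $\eta\,c(S)/2$, and at a later time with probability at most $\eta^2$. Offering each side of a maximum cut with probability $1/2$ is feasible. Therefore
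$$\frac12+\frac{\eta c^*}{2}\le\mathrm{OPT}\le\frac12+\frac{\eta c^*}{2}+\eta^2.$$

Suppose that we can compute a number $V$ with $(1-\eta^2)\mathrm{OPT}\le V\le\mathrm{OPT}$. Since $\mathrm{OPT}\le1$, the number $(2V-1)/\eta$ differs from $c^*$ by at most $2\eta\le4\eta c^*$. It thus approximates $c^*$ within a factor of $(1-4\eta)/(1+4\eta)>16/17$. The proposition follows with $\gamma=1-\eta^2$. $\square$
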